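# DIVERGENCE THEOREMS FOR THE ISHIKAWA SEQUENCES OF NONEXPANSIVE MAPPINGS IN NONREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space. We study the Ishikawa process
$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-s_n)x_n+s_nTx_n\big),$$
where $t_n,s_n\in[0,1]$ and $\sum_{n=1}^\infty t_n=\infty$, and prove two results.

(i) If $X$ contains an isomorphic copy of $\ell_1$, then there is a nonexpansive mapping $T:X\to X$ with a unique fixed point such that no Ishikawa sequence starting in a certain open ball has a weakly Cauchy subsequence.

(ii) If $X$ is not reflexive, then there are a bounded weakly closed set $D$, in general not convex, and a fixed point free nonexpansive mapping $T:D\to D$ such that every Ishikawa sequence stays in $D$, satisfies $\|x_n-Tx_n\|\to0$ and has no weak cluster point.

The hypotheses are isomorphic, so no renorming can remove these examples. As a consequence, reflexivity of a separable space is characterized by the weak convergence of bounded Ishikawa sequences on weakly closed domains, for a suitable equivalent norm and under the usual conditions on the parameters.

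*2020 Mathematics Subject Classification:* Primary 47J26, 47H09; Secondary 46B03, 46B10.

*Key words and phrases:* nonexpansive mapping, Ishikawa sequence, renorming, reflexivity, hyperconvex space.

Throughout, $X$ is a real Banach space. A mapping $T$ from a set $D\subset X$ into $X$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ whenever $x,y\in D$. An *Ishikawa sequence* of $T$ is a sequence $\{x_n\}$ in $D$ such that
$$y_n=(1-s_n)x_n+s_nTx_n\in D,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n\qquad(n\ge1).\tag{1}$$
Our standing assumption on the parameters is
$$t_n,s_n\in[0,1],\qquad \sum_{n=1}^\infty t_n=\infty.\tag{2}$$
This includes the Mann process ($s_n=0$) and the Picard process ($s_n=0$, $t_n=1$).

In 1976, Ishikawa [12] showed that bounded Mann sequences with $\sup t_n<1$ satisfy $\|x_n-Tx_n\|\to0$, whatever the norm. Deng [6] carried this over to (1) with $\sum s_n<\infty$, and Kang, Cho and Zhou obtained the following version. In it, *Opial's condition* means that $\limsup\|z_n-z\|<\limsup\|z_n-y\|$ whenever $z_n\to z$ weakly and $y\ne z$.

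**Theorem K.** ([14, Theorems 1 and 7]) *Let $T:D\to X$ be nonexpansive and let $\{x_n\}$ be a bounded Ishikawa sequence with $\sup t_n<1$. Suppose that either $s_n\to0$ and $\sum t_ns_n<\infty$, or $s_n=s<1$ for all $n$. Then $\|x_n-Tx_n\|\to0$. If, in addition, $X$ satisfies Opial's condition and $D$ is weakly compact, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

Genel and Lindenstrauss [10] showed that norm convergence can fail even in Hilbert space. For weak convergence, the two additional hypotheses play different roles. By a theorem of van Dulst [8], Opial's condition can be arranged in any separable space by renorming. Weak compactness of bounded weakly closed sets, on the other hand, requires reflexivity.

For the *existence* of fixed points, a good norm can replace weak compactness.

**Theorem L.** (Lin [15]) *The space $\ell_1$ has an equivalent norm for which every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.*

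Barroso [3] has recently proved the same for $c_0$. This suggests the following question: can a good norm also replace weak compactness in the *convergence* theorem?

The familiar examples do not decide this. The right shift on $\ell_1$ has divergent Mann sequences, but an arbitrarily small change of norm can destroy its nonexpansiveness. Moreover, a renorming of $\ell_1$ need not contain even an asymptotically isometric copy of $\ell_1$ (see [7]).

We answer the question in the negative. If $X$ contains $\ell_1$, convergence fails even for a mapping of the whole space with a unique fixed point.

**Theorem 1.** *Suppose that $X$ has a subspace isomorphic to $\ell_1$. Then there are a mapping $T:X\to X$ and a nonempty open ball $U\subset\{x:\|x\|<3\}$ such that*

(i) *$\|Tx-Ty\|<\|x-y\|$ for $x\ne y$, $T0=0$, and $Tx=0$ for $\|x\|\ge4$;*

(ii) *for every $x_1\in U$ and all parameters satisfying (2), each subsequence of the Ishikawa sequence $\{x_n\}$ has a further subsequence equivalent to the unit vector basis of $\ell_1$.*

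*In particular, $\{x_n\}$ is bounded and has no weakly Cauchy subsequence.*

In the setting of Theorem K, where $D$ need not be convex, convergence fails in every nonreflexive space.

**Theorem 2.** *Suppose that $X$ is not reflexive. Then there are a bounded, connected, weakly closed set $D\subset X$ with nonempty interior and a nonexpansive mapping $T:D\to D$ without fixed points such that, for every $x_1\in D$ and all parameters satisfying (2),*

(i) *the process (1) is well defined and stays in $D$;*

(ii) *$\|x_n-Tx_n\|\to0$;*

(iii) *$\{x_n\}$ has no weak cluster point.*

To our knowledge, earlier divergence examples all rely on special properties of the norm. As in the Hilbert space examples of [10] and Hundal [11], our mappings move points ever more slowly along a curve which leaves every compact set. A point moving on the curve approaches all later points, as on the self-contracted curves of [4]. We arrange that the motion has a margin of contraction large enough to absorb the distortion of the norm. It then remains to extend the mapping off the curve. For Theorem 1 we do this by factoring through a two-dimensional hyperconvex space, and for Theorem 2 by extending the arc length parameter.

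The proof of Theorem 1 rests on three lemmas. The first is a known form of James's distortion theorem, and we include its short proof.

**Lemma 3.** ([13], [7]) *Suppose that $X$ has a subspace isomorphic to $\ell_1$, and let $\{\varepsilon_k\}_{k\ge0}$ be a decreasing sequence in $(0,1)$. Then there are $u_0,u_1,\dots\in X$ with $\|u_j\|<1$ such that*
$$\Big\|\sum_{j\ge k}a_ju_j\Big\|\ge(1-\varepsilon_k)\sum_{j\ge k}|a_j|$$
*for all $k\ge0$ and all finitely supported $\{a_j\}$.*

**Proof.** Let $\{w_j\}$ be equivalent to the unit vector basis of $\ell_1$. Let $m_n$ be the infimum of $\|\sum_{j\ge n}a_jw_j\|$ over finite sums with $\sum|a_j|=1$. Then $m_n$ increases to some $m\in(0,\infty)$. Choose successive blocks $w'_k$ of $\{w_j\}$, each with coefficients of $\ell_1$-norm one, such that $\|w'_k\|<(1+\varepsilon_k/2)m$ and $w'_k$ begins at an index $n$ with $m_n\ge(1-\varepsilon_k/2)m$. The vectors $u_k=w'_k/((1+\varepsilon_k/2)m)$ have the required properties. □

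Recall that a metric space is *hyperconvex* if every family of closed balls $B(a^\alpha,r_\alpha)$ with $d(a^\alpha,a^\beta)\le r_\alpha+r_\beta$ has a common point. By the theorem of Aronszajn and Panitchpakdi [1], a nonexpansive mapping from a subset of a metric space $Y$ into a hyperconvex space extends nonexpansively to all of $Y$.

Let $\{e_k\}$ be the unit vectors of $\ell_1(\mathbb Z)$, and give the set
$$M=\{\alpha e_k+\beta e_{k+1}:\ k\in\mathbb Z,\ \alpha,\beta\ge0\}$$
the metric of $\ell_1(\mathbb Z)$. Hyperconvex surfaces assembled from $\ell_1$-quadrants were studied by Eppstein [9]. For $M$ we give a direct argument.

**Lemma 4.** *The space $M$ is hyperconvex.*

**Proof.** The functionals $f_k(a)=2(a_k+a_{k+1})-\sum_ja_j$ have norm one, and $f_i+f_j\le0$ on $M$ when $|i-j|\ge2$. We claim that
$$\|a-b\|_1=\max_kf_k(a-b)\qquad(a,b\in M).\tag{3}$$
Each of the sets $J^+=\{j:a_j>b_j\}$ and $J^-=\{j:a_j<b_j\}$ is contained in a pair of consecutive integers. It suffices to find a pair $\{k,k+1\}$ which contains $J^+$ and misses $J^-$. This is immediate if $J^+$ is empty or has two elements. If $J^+=\{j\}$, then $j-1$ and $j+1$ do not both belong to $J^-$. This proves (3).

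Let $\{B(a^\alpha,r_\alpha)\}$ be a nonempty family of balls in $M$ with $\|a^\alpha-a^\beta\|_1\le r_\alpha+r_\beta$. Put $m_j=\sup_\alpha(f_j(a^\alpha)-r_\alpha)$. If $|i-j|\ge2$, then
$$f_i(a^\alpha)+f_j(a^\beta)\le f_i(a^\alpha)-f_i(a^\beta)\le r_\alpha+r_\beta .$$
Hence all $m_j$ are finite, and
$$m_i+m_j\le0\qquad(|i-j|\ge2).\tag{4}$$
By (3), it is enough to find $b\in M$ with $f_j(b)\ge m_j$ for all $j$.

If all $m_j\le0$, take $b=0$. Otherwise, by (4), at most two of the $m_j$ are positive, so there is a largest one, say $m_k>0$. By (4) and the maximality of $m_k$, there is $c$ with
$$\max\{m_{k-1},-m_k\}\le c\le\min\{m_k,-m_{k+1}\}.$$
The point $b=\frac12(m_k+c)e_k+\frac12(m_k-c)e_{k+1}$ belongs to $M$, and
$$f_k(b)=m_k,\qquad f_{k-1}(b)=c\ge m_{k-1},\qquad f_{k+1}(b)=-c\ge m_{k+1}.$$
For every other $j$, we have $f_j(b)=-m_k\ge m_j$ by (4). □

We next define a polygonal curve in $M$ and a motion along it. Put
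$$r_k=1+2^{-k},\qquad \delta_0=2^{-10},\qquad \delta_{k+1}=2^{-k-7}\delta_k\qquad(k\ge0).$$
For integers $k\ge0$ and $0\le\theta\le1$, let
$$\gamma(k+\theta)=(1-\theta)r_ke_k+\theta r_{k+1}e_{k+1},$$
$$g(k+\theta)=\min\{k+\theta+\delta_k(1-\theta/2),\ k+1+\delta_{k+1}\}.$$
The definitions agree at the integers. The function $g$ is continuous and nondecreasing, and
$$\delta_{k+1}\le g(\sigma)-\sigma\le\delta_k\qquad(k\le\sigma\le k+1).\tag{5}$$
We also put $\gamma(\infty)=0$ and $g(\infty)=\infty$.

**Lemma 5.** *If $k\le\sigma<k+1$ and $\sigma\le\tau\le\infty$, then*
$$\|\gamma(g(\sigma))-\gamma(g(\tau))\|_1\le(1-2\delta_{k+2})\|\gamma(\sigma)-\gamma(\tau)\|_1 .$$

**Proof.** Write $d(\sigma,\tau)=\|\gamma(\sigma)-\gamma(\tau)\|_1$, so that $d\le4$. On $[k,k+1]$ the curve has speed $r_k+r_{k+1}\le4$, and these speeds decrease with $k$. For $k\le\sigma\le\sigma'\le k+1\le\tau$, we have
$$d(\sigma',\tau)\le d(\sigma,\tau)-2^{-k-1}(\sigma'-\sigma).\tag{6}$$
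Indeed, the $k$-th coordinate of $\gamma(\tau)$ is zero. In passing from $\sigma$ to $\sigma'$, the contribution of that coordinate therefore decreases by $r_k(\sigma'-\sigma)$, while that of the next increases by at most $r_{k+1}(\sigma'-\sigma)$.

*Case 1: $\tau\le k+1$.* The slope of $g$ on $[k,k+1]$ is at most $1-\delta_k/2$. Hence
$$d(g(\sigma),g(\tau))\le(r_k+r_{k+1})(g(\tau)-g(\sigma))\le(1-2\delta_{k+1})d(\sigma,\tau).$$

*Case 2: $\tau>k+1$ and $g(\sigma)<g(k+1)$.* Here $g(\sigma)\ge\sigma+\delta_k/2$. Thus $\sigma'=\min\{g(\sigma),k+1\}$ satisfies $g(\sigma)-\sigma'\le\delta_{k+1}$ and $\sigma'-\sigma\ge\delta_k/4$. By (5) and (6),
$$\begin{aligned}
d(g(\sigma),g(\tau))&\le d(\sigma',\tau)+8\delta_{k+1}\le d(\sigma,\tau)-2^{-k-3}\delta_k+8\delta_{k+1}\\
&=d(\sigma,\tau)-8\delta_{k+1}\le(1-2\delta_{k+1})d(\sigma,\tau).
\end{aligned}$$

*Case 3: $\tau>k+1$ and $g(\sigma)=g(k+1)$.* The pair $(k+1,\tau)$ falls under Case 1 or Case 2, with $k+1$ in place of $k$. Together with (6), this gives
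$$d(g(\sigma),g(\tau))\le(1-2\delta_{k+2})d(k+1,\tau)\le(1-2\delta_{k+2})d(\sigma,\tau).\qquad\square$$

**The proof of Theorem 1.** Take $\{u_j\}$ from Lemma 3 with $\varepsilon_k=2\delta_{k+2}$. Define
$$\Phi a=\sum_{j\ge0}a_ju_j\quad(a\in\ell_1(\mathbb Z)),\qquad P(\sigma)=\Phi\gamma(\sigma)\quad(0\le\sigma\le\infty).$$
Then $\|\Phi a\|<\|a\|_1$ for $a\ne0$. If $k\le\sigma<k+1$ and $\tau\ge\sigma$, then $\gamma(\sigma)-\gamma(\tau)$ is supported in $[k,\infty)$. Lemmas 3 and 5 therefore give
$$\|\gamma(g(\sigma))-\gamma(g(\tau))\|_1\le\|P(\sigma)-P(\tau)\|.$$
Thus $\Psi(P(\sigma))=\gamma(g(\sigma))$ defines a nonexpansive mapping of $P([0,\infty])$ into $M$. It remains nonexpansive if we also put $\Psi x=0$ for $\|x\|\ge4$, because $\|P(\sigma)\|\le2$ and $\|\gamma(g(\sigma))\|_1\le2$.

By Lemma 4, $\Psi$ extends to a nonexpansive mapping $\Psi:X\to M$. The mapping $T=\Phi\circ\Psi$ satisfies (i), and $T(P(\sigma))=P(g(\sigma))$.

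Let $U$ be the open ball with center $P(0)$ and radius $1/8$. Fix $x_1\in U$ and parameters satisfying (2). We compare (1) with the scalar process
$$\sigma_1=0,\qquad \tau_n=(1-s_n)\sigma_n+s_ng(\sigma_n),\qquad \sigma_{n+1}=(1-t_n)\sigma_n+t_ng(\tau_n).$$
Since $\sigma_n\le\tau_n\le g(\sigma_n)\le g(\tau_n)$, we have
$$\sigma_{n+1}-\sigma_n\ge t_n(g(\sigma_n)-\sigma_n).\tag{7}$$
By (2) and (5), it follows that $\sigma_n\to\infty$.

The mappings $S_nx=(1-t_n)x+t_nT((1-s_n)x+s_nTx)$ are nonexpansive and satisfy $\|S_nx-x\|\le2t_n\|Tx-x\|$. Put
$$E_n=\|S_n(P(\sigma_n))-P(\sigma_{n+1})\|.$$
If the open interval $(\sigma_n,g(\tau_n))$ contains no integer, then $P$ is affine on its closure, and $E_n=0$.

Suppose that this interval does contain an integer, and let $k\le\sigma_n<k+1$. By (5), $g(\tau_n)\le\sigma_n+2\delta_k$. The integer must then be $k+1$, and
$$[\sigma_n,\sigma_{n+1}]\subset[k+1-2\delta_k,\ k+1+2\delta_k].$$
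Since $P$ is $4$-Lipschitz on $[0,\infty)$, (7) gives
$$E_n\le8t_n(g(\sigma_n)-\sigma_n)+4(\sigma_{n+1}-\sigma_n)\le12(\sigma_{n+1}-\sigma_n).$$
The intervals $[\sigma_n,\sigma_{n+1}]$ do not overlap, so
$$\sum_nE_n\le48\sum_k\delta_k\le96\delta_0<\tfrac18 .$$
As $\|x_{n+1}-P(\sigma_{n+1})\|\le\|x_n-P(\sigma_n)\|+E_n$, we obtain
$$\|x_n-P(\sigma_n)\|<\tfrac14\qquad(n\ge1).\tag{8}$$

Every subsequence has a further subsequence $\{x_{n_i}\}$ with $\sigma_{n_{i+1}}\ge\sigma_{n_i}+3$. The vectors $\gamma(\sigma_{n_i})$ then have disjoint supports, and their norms lie in $[1,2]$. By Lemma 3 with $k=0$ and by (8),
$$\Big(\frac12-\frac14\Big)\sum_i|c_i|\le\Big\|\sum_ic_ix_{n_i}\Big\|\le3\sum_i|c_i|$$
for every finitely supported $\{c_i\}$. This proves (ii). □

We turn to Theorem 2. The role of Lemma 3 is now played by an asymptotic form of a theorem of D. P. Milman and V. D. Milman [17].

**Lemma 6.** *Suppose that $X$ is not reflexive, and let $\{\varepsilon_k\}_{k\ge0}$ be a decreasing positive sequence. Then there is a bounded sequence $\{z_j\}_{j\ge0}$ with $\bigcap_k\overline{\operatorname{conv}}\{z_j:j\ge k\}=\emptyset$ such that*
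$$\big|\,\|u-u'\|-1\,\big|\le\varepsilon_k$$
*whenever $k\le l$, $u\in\operatorname{conv}\{z_k,\dots,z_l\}$ and $u'\in\overline{\operatorname{conv}}\{z_j:j>l\}$.*

**Proof.** By Šmulian's characterization of reflexivity, there are nonempty bounded closed convex sets $K_0\supset K_1\supset\cdots$ with empty intersection. Let $\mathcal F$ be a maximal family of closed convex subsets of $K_0$ which contains all $K_n$ and has the finite intersection property. Then $\mathcal F$ is closed under finite intersections, and it contains every closed convex subset of $K_0$ which meets all its members.

For a convex Lipschitz function $f$ on $X$, put $\Lambda(f)=\sup_{A\in\mathcal F}\inf_Af$. For each $\varepsilon>0$, the set $\{x\in K_0:f(x)\le\Lambda(f)+\varepsilon\}$ meets every member of $\mathcal F$, and hence belongs to $\mathcal F$. Consequently,
$$|f-\Lambda(f)|\le\varepsilon\quad\text{on some member of }\mathcal F.\tag{9}$$

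The function
$$\varphi(u)=\Lambda(\|u-\cdot\|)=\sup_{A\in\mathcal F}\operatorname{dist}(u,A)$$
is convex and $1$-Lipschitz. By (9), $\|u-u'\|\le\varphi(u)+\varphi(u')$. If $\Lambda(\varphi)=0$, there are $w_n\in K_n$ with $\varphi(w_n)\to0$. They form a Cauchy sequence whose limit lies in every $K_n$, which is impossible. After rescaling the sets, we may therefore assume that $\Lambda(\varphi)=1$.

We now choose inductively $A_0\supset A_1\supset\cdots$ in $\mathcal F$ and points $z_n\in A_n\subset K_n$ such that
$$|\varphi(u)-1|\le\varepsilon_n/2\qquad(u\in A_n),$$
$$\big|\,\|u-x\|-\varphi(u)\big|\le\varepsilon_n/2\qquad(u\in\operatorname{conv}\{z_0,\dots,z_n\},\ x\in A_{n+1}).$$
For the second condition, apply (9) to $\|u-\cdot\|$ for each $u$ in a sufficiently fine finite net of the compact set $\operatorname{conv}\{z_0,\dots,z_n\}$. Points $u,u'$ as in the statement lie in $A_k$ and $A_{l+1}$, respectively, and the assertion follows. □

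From now on, we write
$$v(\sigma)=\exp(-\sigma^3),\qquad G(\sigma)=\sigma+v(\sigma).$$

**Lemma 7.** *Suppose that $X$ is not reflexive. Then there are a bounded $C^1$ curve $\Gamma:[0,\infty)\to X$ and a constant $C\ge1$ with the following properties.*

(a) *$\|\Gamma'\|\le C$, $\Gamma'$ is $C$-Lipschitz, and $\|\Gamma(\tau)-\Gamma(\sigma)\|\ge|\tau-\sigma|/6$ whenever $|\tau-\sigma|\le1$.*

(b) *For each $\lambda\in(0,1]$, all sufficiently large $\sigma$ and all $\tau\ge\sigma+\lambda$,*
$$\|\Gamma(G(\sigma))-\Gamma(\tau)\|\le\|\Gamma(\sigma)-\Gamma(\tau)\|-e^{-3\sigma}v(\sigma).$$

(c) *For each $x\in X$, there is $f\in X^*$ with $\liminf_{\sigma\to\infty}f(\Gamma(\sigma))>f(x)$.*

**Proof.** Take $\{z_j\}$ from Lemma 6 with $\varepsilon_k=v(k+1)^2<1/2$. Let
$$h(x)=\int_{-\infty}^x\max\{1-|r-1|,0\}\,dr.$$
Thus $h=0$ on $(-\infty,0]$, $h(x)=x^2/2$ on $[0,1]$, $h(x)=1-(2-x)^2/2$ on $[1,2]$, and $h=1$ on $[2,\infty)$. For $\sigma\ge0$, put
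$$b_j(\sigma)=(1+e^{-\sigma-j})h(j-\sigma)\quad(j\ge0),\qquad
\Gamma(\sigma)=\sum_{j\ge1}\big(b_j(\sigma)-b_{j-1}(\sigma)\big)z_j .$$

If $k\le\sigma<k+1$, then $\Gamma(\sigma)$ is a convex combination of $z_{k+1},z_{k+2},z_{k+3}$ plus a vector of norm $O(e^{-\sigma})$. Hence $\Gamma$ is bounded. Property (c) follows by separating $x$ from a set $\overline{\operatorname{conv}}\{z_j:j\ge n\}$ which does not contain it. The function $h'$ is Lipschitz and is supported in $[0,2]$, so termwise differentiation shows that $\Gamma'$ is bounded and Lipschitz.

Let $k\le\sigma<k+1$ and $\tau>\sigma$. Put $H_j=h(j-\sigma)-h(j-\tau)\ge0$ and
$$\Delta_j=b_j(\sigma)-b_j(\tau)=(1+e^{-\tau-j})H_j+(e^{-\sigma}-e^{-\tau})e^{-j}h(j-\sigma).\tag{10}$$
We claim that $\{\Delta_j\}$ is nondecreasing up to an index $l\in\{k+1,k+2,k+3\}$ and nonincreasing afterwards. We have $\Delta_j=0$ for $j\le k$, and (10) shows that $\Delta_j$ decreases to zero for $j\ge k+3$. So it suffices to prove that $\Delta_{k+2}\ge\Delta_{k+1}$ or $\Delta_{k+2}\ge\Delta_{k+3}$.

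If $\tau\ge k+2$, then, with $x=k+1-\sigma\in(0,1]$,
$$\Delta_{k+1}\le2h(x)=x^2\le1-(1-x)^2/2=h(1+x)\le\Delta_{k+2}.$$
If $\tau<k+2$, then $H_{k+3}\le H_{k+2}$. Indeed, $H_{k+3}=0$ when $\tau\le k+1$, while for $\tau=k+1+y$ with $0<y<1$,
$$H_{k+3}=y^2/2\le y-y^2/2\le H_{k+2}.$$
Since $h(k+2-\sigma)\ge1/2>1/e$, formula (10) now gives $\Delta_{k+3}\le\Delta_{k+2}$. The claim is proved.

Write $m(\sigma,\tau)=\max_j\Delta_j=\Delta_l\le2$. By the claim,
$$\Gamma(\sigma)-\Gamma(\tau)=\sum_{j>k}(\Delta_j-\Delta_{j-1})z_j=m(\sigma,\tau)(u-u'),$$
where $u\in\operatorname{conv}\{z_{k+1},\dots,z_l\}$ and $u'\in\overline{\operatorname{conv}}\{z_j:j>l\}$. Lemma 6 yields
$$\big|\,\|\Gamma(\sigma)-\Gamma(\tau)\|-m(\sigma,\tau)\big|\le\varepsilon_k\,m(\sigma,\tau)\le2v(\sigma)^2.\tag{11}$$

Since $\sum_{j\ge1}h'(j-r)=1$ for $r\ge0$, we have $\sum_jH_j=\tau-\sigma$. When $\tau-\sigma\le1$, at most three terms of this sum are nonzero. Also $\Delta_j\ge H_j$, and $\Delta_j$ is nondecreasing in $\tau$. Therefore
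$$m(\sigma,\tau)\ge\tfrac13\min\{\tau-\sigma,1\}.\tag{12}$$
Together with (11), this completes the proof of (a).

For (b), suppose that $v(\sigma)\le\lambda/2$ and put $\sigma'=G(\sigma)$. Choose $l\le\sigma'+3\le\sigma+4$ with $m(\sigma',\tau)=b_l(\sigma')-b_l(\tau)$. By (12), $2h(l-\sigma)\ge b_l(\sigma')\ge\lambda/6$. Hence (10), applied to the pair $\sigma,\sigma'$, gives
$$m(\sigma,\tau)-m(\sigma',\tau)\ge b_l(\sigma)-b_l(\sigma')\ge\frac{\lambda}{12}e^{-2\sigma-5}v(\sigma).$$
By (11), replacing the two values of $m$ by the corresponding norms costs at most $4v(\sigma)^2$. Thus (b) holds for large $\sigma$, uniformly in $\tau$. □

Let $L(\sigma)=\int_0^\sigma\|\Gamma'(r)\|\,dr$ be the arc length of $\Gamma$. By (a), $L'\ge1/6$.

**Lemma 8.** *Let $A>0$. For all sufficiently large $\sigma$, the following hold, with $v=v(\sigma)$.*

(i) *If $|\tau-\sigma|\le3v$, then*
$$|L(G(\tau))-L(G(\sigma))|\le\|\Gamma(\tau)-\Gamma(\sigma)\|-3Av|\tau-\sigma|.$$

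(ii) *If $\tau\ge\sigma+v$, then*
$$\|\Gamma(G(\tau))-\Gamma(G(\sigma))\|\le\|\Gamma(\tau)-\Gamma(\sigma)\|-4Av^2.$$

**Proof.** For large $\sigma$ and $|r-\sigma|\le5v$, we have
$$v(r)\le2v,\qquad 0<G'(r)\le1-\sigma^2v,\qquad \|\Gamma'(r)-\Gamma'(\sigma)\|\le5Cv.$$
In (i), the points $\tau$, $G(\sigma)$ and $G(\tau)$ all lie in this range. With $\mu=\|\Gamma'(\sigma)\|\ge1/6$, we get
$$\|\Gamma(\tau)-\Gamma(\sigma)\|\ge(\mu-5Cv)|\tau-\sigma|,$$
$$|L(G(\tau))-L(G(\sigma))|\le(\mu+5Cv)(1-\sigma^2v)|\tau-\sigma|.$$
The first bound exceeds the second by at least $(\sigma^2/6-10C)v|\tau-\sigma|$. This proves (i).

For (ii), put $\lambda=1/(12C)$ and
$$W=\|\Gamma(\tau)-\Gamma(\sigma)\|-\|\Gamma(G(\tau))-\Gamma(G(\sigma))\|.$$
If $\tau\ge\sigma+\lambda$, then Lemma 7 gives, for large $\sigma$,
$$W\ge e^{-3\sigma}v-Cv(\tau)\ge\big(e^{-3\sigma}-Ce^{-3\lambda\sigma^2}\big)v\ge4Av^2.$$

Suppose that $v\le\tau-\sigma\le\lambda$, and put $\alpha=\sigma+v(\tau)$. Then $\alpha\le G(\sigma)<G(\tau)\le\alpha+\lambda$. The interval $[\alpha,G(\tau)]$ is the translate of $[\sigma,\tau]$ by $v(\tau)$, so
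$$\|\Gamma(G(\tau))-\Gamma(\alpha)\|\le\|\Gamma(\tau)-\Gamma(\sigma)\|+Cv(\tau)(\tau-\sigma).$$
Let $f$ be a functional of norm one which norms $\Gamma(G(\tau))-\Gamma(G(\sigma))$. By Lemma 7(a) and the mean value theorem, $f\circ\Gamma'\ge1/6$ at some point of $[G(\sigma),G(\tau)]$. Hence $f\circ\Gamma'\ge1/12$ throughout $[\alpha,G(\tau)]$, and
$$\|\Gamma(G(\tau))-\Gamma(\alpha)\|\ge\|\Gamma(G(\tau))-\Gamma(G(\sigma))\|+\tfrac1{12}(v-v(\tau)).$$
Since $v-v(\tau)\ge3\sigma^2v(\tau)(\tau-\sigma)$, these two estimates give, for large $\sigma$,
$$W\ge\frac{v-v(\tau)}{24}\ge\frac{v-v(\sigma+v)}{24}\ge\frac{\sigma^2v^2}{24}\ge4Av^2.\qquad\square$$

**The proof of Theorem 2.** Put $A=16C$ and $\rho(\sigma)=Av(\sigma)^2$. Choose $\sigma_0\ge3$ so large that, for $\sigma\ge\sigma_0$, Lemma 8 applies and
$$24\rho(\sigma)\le v(\sigma),\qquad \rho(\sigma+4tv(\sigma))\ge(1-t/2)\rho(\sigma)\quad(0\le t\le1).\tag{13}$$
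The second inequality can be arranged because the ratio of the two values of $\rho$ is at least $1-24t(\sigma+4)^2v(\sigma)$. With $t=1$, it implies
$$v(r)\ge\tfrac23v(\sigma)\qquad(\sigma\le r\le\sigma+4v(\sigma)).\tag{14}$$

Call $\sigma\ge\sigma_0$ a *label* of $x\in X$ if $\|x-\Gamma(\sigma)\|\le\rho(\sigma)$. Let $D$ be the set of points which have a label. This set is bounded and connected and has nonempty interior.

To see that $D$ is weakly closed, take a net in $D$ converging weakly to $x$, and choose labels for its terms. By Lemma 7(c), and since $\rho(\sigma)\to0$, no subnet of the labels tends to infinity. Thus a subnet of them converges to a finite $\sigma$. By weak lower semicontinuity of the norm, $\sigma$ is a label of $x$.

We now define $T$, using a local form of McShane's extension formula [16]. Let $x$ have label $\sigma$, write $v=v(\sigma)$, and put
$$F_x(\tau)=L(G(\tau))+\|x-\Gamma(\tau)\|.$$
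Then $F_x(\sigma)\le L(G(\sigma))+\rho(\sigma)$. On the other hand, Lemma 8(i) gives
$$F_x(\tau)\ge L(G(\sigma))+3Av|\tau-\sigma|-\rho(\sigma)\qquad(|\tau-\sigma|\le3v).$$
In particular, $F_x(\tau)>F_x(\sigma)$ when $v\le|\tau-\sigma|\le3v$. Therefore $F_x$ has the same minimum on all closed intervals $I$ with
$$[\sigma-v,\sigma+v]\subset I\subset[\sigma-3v,\sigma+3v].\tag{15}$$
Define $\theta=\theta(x,\sigma)$ by $L(\theta)=\min_IF_x$. Then $|L(\theta)-L(G(\sigma))|\le\rho(\sigma)$. Since $L'\ge1/6$, it follows from (13) that
$$\|\Gamma(\theta)-\Gamma(G(\sigma))\|\le\rho(\sigma),\qquad \sigma+v/2\le\theta\le\sigma+2v.\tag{16}$$

Let $x'$ have label $\sigma'\ge\sigma$, and put $\theta'=\theta(x',\sigma')$. We claim that
$$\|\Gamma(\theta)-\Gamma(\theta')\|\le\|x-x'\|.\tag{17}$$
If $\sigma'\le\sigma+v$, then by (14) the interval $I=[\sigma-v,\sigma'+v]$ satisfies (15) for both labels. Hence
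$$\|\Gamma(\theta)-\Gamma(\theta')\|\le|L(\theta)-L(\theta')|=\big|\min_IF_x-\min_IF_{x'}\big|\le\|x-x'\|.$$
If $\sigma'>\sigma+v$, then (16) and Lemma 8(ii) give
$$\begin{aligned}
\|\Gamma(\theta)-\Gamma(\theta')\|&\le\|\Gamma(G(\sigma))-\Gamma(G(\sigma'))\|+2\rho(\sigma)\\
&\le\|\Gamma(\sigma)-\Gamma(\sigma')\|-2\rho(\sigma)\le\|x-x'\|.
\end{aligned}$$
This proves (17). Consequently $Tx=\Gamma(\theta(x,\sigma))$ does not depend on the label, and it defines a nonexpansive mapping $T:D\to D$. By Lemma 7(a), (13) and (16), every $x$ with label $\sigma$ satisfies
$$0<v(\sigma)/6-2\rho(\sigma)\le\|x-Tx\|\le Cv(\sigma)+2\rho(\sigma).\tag{18}$$
In particular, $T$ has no fixed point.

It remains to follow the process (1). Suppose that $x$ has label $\sigma$, that $\sigma\le\theta\le\sigma+4v(\sigma)$, and that $0\le t\le1$. Put $\sigma'=(1-t)\sigma+t\theta$. Since $\Gamma'$ is $C$-Lipschitz, (13) gives
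$$\begin{aligned}
\|(1-t)x+t\Gamma(\theta)-\Gamma(\sigma')\|&\le(1-t)\rho(\sigma)+\tfrac C2t(1-t)(\theta-\sigma)^2\\
&\le(1-t/2)\rho(\sigma)\le\rho(\sigma').
\end{aligned}$$
Thus $\sigma'$ is a label of $(1-t)x+t\Gamma(\theta)$.

Now let $x_n$ have label $\sigma_n$. By this observation and (16), $y_n$ has a label in $[\sigma_n,\sigma_n+2v(\sigma_n)]$. By (14) and (16), $Ty_n=\Gamma(\theta_n)$ with
$$\sigma_n+v(\sigma_n)/3\le\theta_n\le\sigma_n+4v(\sigma_n).$$
Applying the observation again, we find that $x_{n+1}$ has a label $\sigma_{n+1}\ge\sigma_n+t_nv(\sigma_n)/3$. This proves (i). By (2), $\sigma_n\to\infty$. Assertion (ii) now follows from (18), and (iii) follows from Lemma 7(c). □

We record three consequences. The first shows that the compactness supplied by reflexivity is exactly what the convergence theorem needs. A self-mapping $T$ is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for every $x$ in its domain.

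**Corollary 9.** *For a separable Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For some equivalent norm, whenever $D$ is weakly closed and $T:D\to X$ is nonexpansive, every bounded Ishikawa sequence with parameters as in Theorem K converges weakly to a fixed point of $T$.*

(iii) *For some equivalent norm, every asymptotically regular nonexpansive self-mapping of a nonempty bounded weakly closed set has a fixed point.*

*Each of (ii) and (iii) implies (i) also without separability.*

**Proof.** If $X$ is not reflexive, then Theorem 2 applies to every equivalent norm. Taking $t_n=1/2$ and $s_n=0$ contradicts (ii). Taking $t_n=1$ and $s_n=0$ contradicts (iii).

Suppose that $X$ is separable and reflexive, and give it an equivalent norm with Opial's condition [8]. For (ii), intersect $D$ with a closed ball containing all $x_n$ and $y_n$, and apply Theorem K. For (iii), let $p$ be the weak limit of a subsequence $\{w_i\}$ of an orbit. Then $p$ lies in the domain, and $\limsup\|w_i-Tp\|\le\limsup\|w_i-p\|$. Opial's condition gives $Tp=p$. □

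In weakly sequentially complete spaces, mappings of the whole space already detect reflexivity.

**Corollary 10.** *Let $X$ be separable and weakly sequentially complete, for example a closed subspace of $L^1[0,1]$. Then $X$ is reflexive if and only if it has an equivalent norm such that, for every nonexpansive $T:X\to X$ with a fixed point, all sequences $x_{n+1}=\frac12(x_n+Tx_n)$ converge weakly.*

**Proof.** Such sequences are bounded, so Corollary 9 provides the norm when $X$ is reflexive. If $X$ is not reflexive, it has a bounded sequence without weakly convergent subsequences, and hence without weakly Cauchy subsequences. By Rosenthal's theorem [18], every such sequence has a subsequence equivalent to the unit vector basis of $\ell_1$. Theorem 1 then applies to every equivalent norm. □

Averaging the iterates does not restore convergence. In particular, Baillon's nonlinear ergodic theorem [2] fails in every Banach space containing $\ell_1$.

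**Corollary 11.** *Let $T$ and $U$ be as constructed in the proof of Theorem 1. For every Ishikawa sequence with $x_1\in U$, the means $w_n=\frac1n\sum_{i=1}^nx_i$ have no weakly Cauchy subsequence.*

**Proof.** Put $a^n=\frac1n\sum_{i=1}^n\gamma(\sigma_i)$, with $\sigma_i$ as in (8). Then $\|w_n-\Phi a^n\|\le1/4$, $\|a^n\|_1\ge1$, and $a^n\to0$ coordinatewise. Every subsequence therefore has a further subsequence $\{a^{n_i}\}$ whose terms lie within $1/16$ of vectors with disjoint supports in $[0,\infty)$. Lemma 3 gives
$$\Big\|\sum_ic_iw_{n_i}\Big\|\ge\Big(\frac12\cdot\frac{15}{16}-\frac1{16}-\frac14\Big)\sum_i|c_i|=\frac5{32}\sum_i|c_i|.$$
Hence the bounded sequence $\{w_{n_i}\}$ is equivalent to the unit vector basis of $\ell_1$. □

**Remark 1.** The hypotheses on $X$ are necessary. Conclusion (ii) of Theorem 1 forces $X$ to contain $\ell_1$, and conclusion (iii) of Theorem 2 is impossible in a reflexive space. By Theorem L, the set $D$ in Theorem 2 cannot in general be chosen convex. The condition $\sum t_n=\infty$ cannot be dropped either, since otherwise every bounded sequence satisfying (1) has finite length.

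**Remark 2.** Theorem 1 applies to every renorming of $\ell_1$, $L^1[0,1]$, $C[0,1]$ and $\ell_\infty$. In particular, it applies to Lin's norm on $\ell_1$, and to the norms with Opial's condition which van Dulst's theorem provides on the first three spaces. We make no assertion about mappings of the whole space when $X$ does not contain $\ell_1$, or about norm convergence in reflexive spaces.

Finally, recall that De Blasi and Myjak [5] proved that the Picard iterates converge for a typical nonexpansive self-mapping of a bounded closed convex set, in the sense of Baire category. For convex bodies in a space containing $\ell_1$, the exceptional mappings are nevertheless dense.

**Theorem 12.** *Suppose that $X$ has a subspace isomorphic to $\ell_1$, and let $K\subset X$ be bounded, closed and convex with nonempty interior. Then every nonexpansive $S:K\to K$ is a uniform limit of nonexpansive mappings $R:K\to K$ with the following properties: $R$ has exactly one fixed point, and no Ishikawa sequence of $R$ starting in a certain nonempty open ball has a weakly Cauchy subsequence.*

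**Proof.** Let $c$ be an interior point of $K$ and let $0<\mu<1$. The strict contraction $S_1=(1-\mu)S+\mu c$ has a fixed point $p$, which is an interior point of $K$. After a translation, we may assume that $p=0$. Take $\delta>0$ with $\{x:\|x\|\le\delta\}\subset K$.

The mapping $Qx=(1-\delta/\|x\|)x$ is nonexpansive on $\{x:\|x\|\ge\delta\}$. Indeed, for $\|x\|\ge\|y\|\ge\delta$,
$$\|Qx-Qy\|\le\Big(1-\frac{\delta}{\|x\|}\Big)\|x-y\|+\frac{\delta}{\|x\|}\big(\|x\|-\|y\|\big)\le\|x-y\|.$$
With $T$ and $U$ from Theorem 1, define $R:K\to K$ by
$$Rx=\begin{cases}\dfrac\delta4\,T(4x/\delta),&\|x\|\le\delta,\\[6pt] S_1Qx,&\|x\|\ge\delta.\end{cases}$$
Both formulas give $0$ when $\|x\|=\delta$. Each piece is nonexpansive, and a segment joining the two pieces meets this sphere. Hence $R$ is nonexpansive.

We have $R0=0$ and $\|Rx\|<\|x\|$ for $x\ne0$, so $0$ is the only fixed point. Moreover,
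$$\sup_{x\in K}\|Rx-Sx\|\le2\delta+\mu\operatorname{diam}K,$$
which can be made arbitrarily small. The Ishikawa sequences of $R$ starting in $(\delta/4)U$ remain in the ball of radius $\delta$. They are therefore rescaled Ishikawa sequences of $T$ starting in $U$, and Theorem 1 applies. □
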